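# Exact synchronization of high-frequency Lienard oscillators under nonlinear coupling of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact synchronization is studied for identical Lienard-type oscillators with linear restoring force, coupled by locally Lipschitz sector functions of relative velocities over a connected directed graph. The known averaging theorem for such arrays leaves a residual error. The error is shown to vanish at every sufficiently high frequency, provided that the initial states lie in a given compact convex set avoiding the origin and each coupling function obeys a peak-to-mean inequality near zero. The inequality admits every smooth function with a nonzero Taylor series, and the order of vanishing may differ from edge to edge. For a fixed number of oscillators and fixed Lipschitz and peak-to-mean constants, the frequency threshold depends neither on the graph nor on how weak the couplings are. Convergence rates and an extension to switching graphs with dwell time are given. Some additional condition is shown to be needed: three van der Pol oscillators with smooth couplings, one of them flat at zero, can fail to synchronize at arbitrarily high frequencies.

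## 1 Introduction

Most results on exact synchronization of limit-cycle oscillators concern linear coupling or rest on linearization; see, for instance, [3, 6]. Recent nonlocal results treat linearly coupled Stuart–Landau oscillators, on undirected graphs from an arc of initial phases [4] and on directed graphs under strong coupling [5]. Those models are rotationally symmetric, so no averaging error arises. For Lienard oscillators with nonlinear, directed, partial-state coupling, the closest work is that of Tuna [1], who also treated harmonic oscillators [2]. He proved *practical* synchronization: if the initial phases lie in an open semicircle, then the eventual error can be made small by raising the frequency $\omega$.

In this paper we ask whether the error is zero at finite $\omega$. If the couplings are smooth and have positive slope at zero, this follows from [1] and classical linearization [7], with a threshold depending on the network. Averaging is also known to preserve asymptotic stability for certain homogeneous systems [8]. Neither argument covers a network in which, say, some edges are linear and others cubic. There the averaging error of a strong edge can exceed the whole force of a weak one.

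We find that the oscillators converge to one common periodic solution if (a) the frequency is high, (b) the graph is connected, (c) the initial states lie in a given compact convex set avoiding the origin, and (d) the couplings satisfy inequality (G3) below. Conditions (a)–(c) are those of [1], and some restriction like (c) is to be expected because of stable twisted states [5]. The threshold is uniform over all networks of a given size with given Lipschitz and (G3) constants, and we bound the convergence rate (Theorem 1). With a network-dependent threshold, further edges that are flat at zero are allowed (Theorem 2). The graph may also switch among finitely many interconnections, given a dwell time and uniform joint connectivity (Theorem 3). Condition (d) cannot simply be deleted, since under the hypotheses of [1] alone exact synchronization is false (Theorem 4).

The proof has three steps. We place the array between two exact solutions of the uncoupled oscillator (Section 4). We then measure each oscillator's distance from these solutions on its own scale, and average at all scales at once (Section 5). Finally we show that the two solutions can be moved together (Section 6). The rotating frame and the use of an invariant planar region come from [1]. Contracting cones around oscillations appear in differential positivity [9], and propagation of a margin along a graph is familiar from consensus theory [10, 11]. The new ingredient is the choice of scales in Lemma 5.

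## 2 Preliminaries

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put $H=e_1^T$, $V=e_2^T$, and
$$J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad u(\varphi)=\begin{bmatrix}-\sin\varphi\\ \cos\varphi\end{bmatrix},\qquad v(\varphi)=\begin{bmatrix}\cos\varphi\\ \sin\varphi\end{bmatrix}.$$
Thus $e^{J\varphi}$ is a clockwise rotation, $u'=-v$, and $Ju=v$. If $[q\ p]^T=e^{J\varphi}x$, then $q=v^Tx$ and $p=u^Tx$.

Following [1], an *interconnection* is a family of locally Lipschitz functions $\gamma_{ij}:\mathbb R\to\mathbb R$, with $1\le i\ne j\le m$ and $m\ge2$, satisfying:

- **(G1)** $\gamma_{ij}(0)=0$ and $s\gamma_{ij}(s)\ge0$.
- **(G2)** Either $\gamma_{ij}\equiv0$, or $|\gamma_{ij}(s)|$ is bounded below by a continuous, strictly increasing function of $|s|$ that vanishes at zero.

Its graph has an edge $(i,j)$ when $\gamma_{ij}\not\equiv0$. The graph is *connected* if some node, a *root*, can be reached from every other node.

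Write $\hat\gamma(r)=\max_{|s|\le r}|\gamma(s)|$. We call $\gamma$ *regular* if, for some $K\ge1$ and all small $r>0$,
$$\hat\gamma(2r)\le \frac{K}{2r}\int_{-r}^{r}|\gamma(s)|\,ds.\tag{G3}$$
We call $\gamma$ *flat* if $\hat\gamma(r)=O(r^k)$ as $r\to0$ for every $k$. If $|\gamma(s)|$ lies between two positive multiples of $|s|^k$ near zero, then $\gamma$ is regular. Hence every smooth function is regular or flat. Monotonicity is not assumed.

For $L,R>0$ and $K\geq1$, let $\mathcal G(L,K,R)$ be the class of interconnections whose functions are $L$-Lipschitz on $[-8R,8R]$ and satisfy (G3) for $0<r\le4R$. By (G2), for any $R$, every interconnection of regular functions belongs to some $\mathcal G(L,K,R)$. Multiplying the $\gamma_{ij}$ by arbitrary factors in $(0,1]$ preserves the class.

## 3 Problem statement

We consider the array
$$\dot q_i=\omega p_i,\qquad \dot p_i=-\omega q_i-f(q_i)p_i+\sum_{j\ne i}\gamma_{ij}(p_j-p_i),\tag{1}$$
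with states $\xi_i=[q_i\ p_i]^T$. The function $f$ is locally Lipschitz. With $F(s)=\int_0^sf$, we assume as in [1]:

- **(L1)** $f$ is even.
- **(L2)** For some $s_0>0$, $F(s_0)=0$, $F<0$ on $(0,s_0)$, and $F$ is positive, nondecreasing and unbounded on $(s_0,\infty)$.

Define
$$\kappa(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\varphi)\,r\sin^2\varphi\,d\varphi=\frac1{2\pi}\int_0^{2\pi}F(r\cos\varphi)\cos\varphi\,d\varphi .$$
Then $\kappa<0$ on $(0,s_0]$, and $\kappa(r)\to\infty$ as $r\to\infty$. For $r>s_0$,
$$\kappa'(r)=\frac1{2\pi}\int_0^{2\pi}f(r\cos\varphi)\cos^2\varphi\,d\varphi=\frac2\pi\int_0^r\frac{f(s)s^2\,ds}{r^2\sqrt{r^2-s^2}}>0 .$$
Indeed, the weight multiplying $f$ is increasing, so the part over $[0,s_0]$ is positive after integration by parts, and $f\ge0$ beyond $s_0$. Hence $\kappa$ has a unique positive zero $\rho$, and $\lambda:=\kappa'(\rho)>0$.

Put $\mu(\eta)=\kappa(|\eta|)/|\eta|$, extended continuously to $\eta=0$. The mean over $\varphi$ of $f(v^T\eta)uu^T\eta$ is $\mu(\eta)\eta$ [1, Lemma 1].

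**Theorem A** ([1, Theorems 4 and 5]). *Let the interconnection be connected, let $\mathcal D\subset\mathbb R^2\setminus\{0\}$ be compact and convex, and let $\delta>0$. For all sufficiently large $\omega$, every solution of (1) starting in $\mathcal D^m$ eventually stays within $\delta$ of $\{\xi:\xi_1=\dots=\xi_m,\ |\xi_1|=\rho\}$.*

Our question is the following.

> *When do the differences $\xi_i-\xi_j$ tend to zero at a finite frequency?*

## 4 Change of coordinates

Our frame rotates with the true cycle of the uncoupled oscillator.

**Lemma 1.** *For large $\omega$ there are $\Omega>0$ and a $C^1$ curve $c$, with $c(\varphi+\pi)=-c(\varphi)$, such that every $c(\theta+\Omega t)$ solves the uncoupled oscillator and, uniformly in $\varphi$,*
$$\Omega=\omega+O(\omega^{-1}),\quad c(\varphi)=\rho e^{J\varphi}e_1+O(\omega^{-1}),\quad c'(\varphi)=-\rho e^{J\varphi}e_2+O(\omega^{-1}).$$

**Proof.** For $\xi=re^{J\vartheta}e_1$ the equations read
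$$\dot r=-f(r\cos\vartheta)r\sin^2\vartheta,\qquad \dot\vartheta=\omega-f(r\cos\vartheta)\sin\vartheta\cos\vartheta .$$
The passage from $\vartheta=0$ to $\vartheta=\pi$ maps $r$ to $r-\pi\kappa(r)/\omega+O(\omega^{-2})$. Since $\lambda>0$, this map has a fixed point $\rho+O(\omega^{-1})$. The vector field is odd, so the fixed point gives a periodic solution with the stated symmetry.

Because $\int_0^\pi f(\rho\cos\vartheta)\sin\vartheta\cos\vartheta\,d\vartheta=0$, its half period $\pi/\Omega$ equals $\pi/\omega+O(\omega^{-3})$. Over one period $\vartheta-\Omega t=O(\omega^{-1})$, which gives the estimate for $c$. The differential equation gives the estimate for $c'$. ∎

Fix $R>\rho$, $W_0\in(0,\pi)$, and $\alpha\in(W_0/2,\pi/2)$. Take $\omega$ large enough that $|c|,|c'|\le R$ and $|\omega-\Omega|\le1$. Define
$$\mathcal C=\{z:|Hz|\le(\tan\alpha)Vz\},\qquad z(\xi,\varphi)=e^{-J\varphi}(\xi-c(\varphi)),$$
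$$\mathcal Q(\theta,W)=\{\xi\in\mathbb R^2:|\xi|\le R,\ z(\xi,\theta)\in\mathcal C,\ z(\xi,\theta-W)\in-\mathcal C\}.$$
Points of $\mathcal Q(\theta,W)$ lie behind $c(\theta)$ and ahead of $c(\theta-W)$. By Lemma 1,
$$\partial_\varphi z=-Jz+\rho e_2+O(\omega^{-1}),\qquad |\partial_\varphi z|\le3R\ \text{ for }|\xi|\le R.\tag{2}$$

**Lemma 2.** *There are $C_1,C_2,W_1>0$ such that the following hold for all large $\omega$, all $W\in[0,W_0]$, and all $\xi\in\mathcal Q(\theta,W)$.*

(a) *$|z(\xi,\theta)|\le C_1W$, and $\max\{|z(\xi,\theta)|,|z(\xi,\theta-W)|\}\ge\rho W/4$.*

(b) *If $W\le W_1$ and $|\tilde\xi-\xi|\le\delta\le W_1$, then $\tilde\xi\in\mathcal Q(\theta+C_2\delta,W+2C_2\delta)$.*

**Proof.** (a) Since $Vz(\xi,\theta-W)\le0$, (2) gives $Vz(\xi,\theta)\le3RW$. So $C_1=3R/\cos\alpha$ works. The second claim follows from
$$|c(\theta)-c(\theta-W)|\ge2\rho\sin(W/2)-O(W/\omega)\ge\rho W/2 .$$

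(b) Let $r_0=\frac12\rho\sin\alpha$ and $C_2=1/r_0$. The disc of radius $2r_0$ about $\rho e_2$ lies in $\mathcal C$. For small $W_1$ and large $\omega$, (a) and (2) put $\partial_\varphi z(\xi,\varphi)$ within $r_0$ of $\rho e_2$ whenever $|\varphi-\theta|\le(1+C_2)W_1$. Hence $z(\tilde\xi,\theta+C_2\delta)-z(\xi,\theta)$ is within $2r_0C_2\delta$ of $C_2\delta\rho e_2$, and so belongs to $\mathcal C$. The other cone is treated likewise. Finally, $|\tilde\xi|\le R$ for small $W_1$ because $\rho<R$. ∎

Let $\varphi=\theta+\Omega t$, $z_i=z(\xi_i,\varphi)$, and $[q^\circ\ p^\circ]^T=c(\varphi)$. With $u=u(\varphi)$, array (1) becomes
$$\dot z_i=(\omega-\Omega)Jz_i-u\,[f(q_i)p_i-f(q^\circ)p^\circ]+\sum_{j\ne i}u\,\gamma_{ij}\big(u^T(z_j-z_i)\big).\tag{3}$$

## 5 Average array

We first average a single edge. Rescaled couplings need not be equicontinuous, so the lemma assumes only that they are bounded.

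**Lemma 3.** *Let $\varphi_n=\theta_n+\Omega_nt$ with $\Omega_n\to\infty$. Let $d_n:[0,T]\to\mathbb R^2$ be uniformly Lipschitz, with $|d_n|\le4$ and $d_n\to d$ uniformly. Let $g_n$ be continuous and uniformly bounded on $[-4,4]$, with $sg_n(s)\ge0$. Suppose that $b_n=u(\varphi_n)g_n(u(\varphi_n)^Td_n)$ converges weakly in $L^2$ to $b$.*

(a) *For almost every $t$ with $d(t)\ne0$, $b(t)$ is a nonnegative multiple of $d(t)$.*

(b) *If $\liminf\int_{-r}^r|g_n|>0$ for every $r\in(0,4]$, then $b$ is not almost everywhere zero on any interval where $d\ne0$.*

**Proof.** Put $w=u^Td_n$ and $\Gamma_n(s)=\int_0^sg_n$. Since $\dot w=-\Omega_nv^Td_n+u^T\dot d_n$,
$$d_n^TJb_n=g_n(w)v^Td_n=\frac1{\Omega_n}\Big(g_n(w)u^T\dot d_n-\frac{d}{dt}\Gamma_n(w)\Big).$$
The integral of this over any subinterval tends to zero, so $d^TJb=0$ almost everywhere. Also $d_n^Tb_n=wg_n(w)\ge0$. This proves (a).

For (b), take a compact interval $I$ on which $|d|>r>0$. For large $n$ we have $|\dot w|\le5\Omega_n$, and $w$ sweeps $[-r,r]$ in every subinterval of $I$ of length $2\pi/\Omega_n$. Consequently
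$$\int_Id^Tb\,dt\ge\frac{|I|}{10\pi}\liminf\int_{-r}^rsg_n(s)\,ds .$$
The right side is positive, because the $g_n$ are uniformly bounded and $\int_{-r}^r|g_n|$ stays away from zero. ∎

For $W\in[0,W_0]$, the high-frequency counterpart of $e^{-J\theta}\mathcal Q(\theta,W)$ is the compact convex set
$$\mathcal P(W)=\{\eta:|\eta|\le R,\ \eta-\rho e_1\in\mathcal C,\ e^{JW}\eta-\rho e_1\in-\mathcal C\}.$$

**Lemma 4.** (a) *Let $\eta\in\mathcal P(W)$. If $z=\eta-\rho e_1$ is a nonzero boundary point of $\mathcal C$, or $z=e^{JW}\eta-\rho e_1$ is a nonzero boundary point of $-\mathcal C$, then $\mu(\eta)Hz>0$.*

(b) *Let $a_{ij}(t)\ge0$ be bounded and measurable, and let*
$$\dot\eta_i=-\mu(\eta_i)\eta_i+\sum_{j\neq i}a_{ij}(t)(\eta_j-\eta_i),\qquad\eta_i(0)\in\mathcal P(W).\tag{4}$$
*Then $\eta_i(t)\in\mathcal P(W)$ and $|\eta_i(t)|<R$ for $t>0$.*

**Proof.** (a) The reflection $e^{-JW}\operatorname{diag}(1,-1)$ preserves $\mathcal P(W)$ and exchanges the two cases, so consider the first. If $Hz>0$, then $|\eta|>\rho$.

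If $Hz<0$, then $\eta$ lies on a ray from $\rho e_1$ that enters the disc of radius $\rho$ and leaves it at polar angle $2\alpha$. From there on, the ray has polar angle in $[2\alpha,\pi)\subset(W,\pi)$. Such points satisfy $Ve^{JW}\eta>0$ and are not in $\mathcal P(W)$. Hence $0<|\eta|<\rho$.

(b) The field $-\mu(\eta)\eta$ vanishes at the vertices of the two cones. At every other boundary point of $\mathcal P(W)$ it strictly improves each active constraint. For $|\eta|=R$ this is clear. For an active constraint $(\tan\alpha)Vz\mp Hz\ge0$ the derivative is $\pm\rho\mu(\eta)$, which is positive by (a). The second cone is symmetric.

Let $\pi_i$ be the nearest point of $\mathcal P(W)$ to $\eta_i$, and let $\delta_i=|\eta_i-\pi_i|$. By the above and by convexity,
$$-(\eta_i-\pi_i)^T\mu(\pi_i)\pi_i\le0,\qquad(\eta_i-\pi_i)^T(\eta_j-\eta_i)\le\delta_i(\delta_j-\delta_i).$$
Since $\mu(\eta)\eta$ is locally Lipschitz, $\frac d{dt}\sum\delta_i^2\le C\sum\delta_i^2$. Hence all $\delta_i$ vanish. Finally, $\frac d{dt}|\eta_i|\le-\kappa(|\eta_i|)+C(R-|\eta_i|)$ is negative near $|\eta_i|=R$, so that value is not attained for $t>0$. ∎

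We now choose the scales. Take an interconnection in $\mathcal G(L,K,R)$ and put $\psi_{ij}=\hat\gamma_{ij}/(2L)$. For a solution with all $\xi_i(0)\in\mathcal Q(\theta,W)$, let
$$z_i^+(t)=z(\xi_i(t),\theta+\Omega t),\qquad z_i^-(t)=z(\xi_i(t),\theta-W+\Omega t).$$
Define $\nu^\pm\in[0,2R]^m$ by
$$\nu_i^\pm=\max\Big\{|z_i^\pm(0)|,\ \max_{j\ne i}\psi_{ij}(\nu_j^\pm)\Big\}.\tag{5}$$
Each $\psi_{ij}$ is $\frac12$-Lipschitz and vanishes at zero. Thus (5) has a unique solution, and $\max_i\nu_i^\pm=\max_i|z_i^\pm(0)|$. The scale of an oscillator is either its own initial deviation or the deviation that a neighbour is about to induce in it.

**Lemma 5.** *There is $T>0$ such that for each $\tau\in(0,T]$ there are $\omega_0$ and $\varepsilon_0\in(0,1]$ with the following property. For all $\omega\ge\omega_0$, all interconnections in $\mathcal G(L,K,R)$, all $\theta$, all $W\in[0,W_0]$, and all solutions as above:*

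(a) *$|z_i^\pm(t)|\le2\nu_i^\pm$ on $[0,T]$;*

(b) *for $t\in[\tau,T]$, $|\xi_i(t)|\le R$ and the closed disc of radius $\varepsilon_0\nu_i^\pm$ about $z_i^\pm(t)$ lies in $\pm\mathcal C$.*

*The constants depend only on $f,m,L,K,R,W_0,\alpha$ and, except for $T$, on $\tau$.*

**Proof.** We treat the sign $+$ and drop it from the notation. For the sign $-$, the same argument applies with phase $\theta-W+\Omega t$, cone $-\mathcal C$, and the second case of Lemma 4(a).

*Step 1: upper bounds.* If $\nu_i=0$ and $(i,j)$ is an edge, then $\nu_j=0$ by (5) and (G2). The oscillators of zero scale therefore form a closed subsystem starting on the cycle, and for them $z_i\equiv0$.

Let $\nu_i>0$ and $\bar\nu=\max\{\nu_i,\nu_j\}$. By (G3) and (5),
$$\hat\gamma_{ij}(4\bar\nu)\le K^2\hat\gamma_{ij}(\bar\nu)\le2LK^2\nu_i.\tag{6}$$
As long as $|z_j|\le2\nu_j$ for all $j$, equations (3) and (6) give $|\dot z_i|\le M\nu_i$, with $M$ depending only on $f,m,L,K,R$. Taking $T=1/(2M)$ proves (a). It also shows that the functions $z_i/\nu_i$ are uniformly Lipschitz.

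*Step 2: the limit system.* Suppose (b) is false. Then it fails along a sequence with $\omega_n\to\infty$, $\varepsilon_0=1/n$, and times $t_n\in[\tau,T]$. The interconnection and the solution may depend on $n$, and we mostly suppress this index. After relabelling the nodes and passing to a subsequence, we may assume the following.

- $\nu_1\ge\dots\ge\nu_m$. The set of zero scales and the term attaining each maximum in (5) do not depend on $n$.
- $t_n\to t_*$, $W_n\to W$, and $\nu_i\to\nu_i^*$.
- For $\nu_i>0$, $\nu_j/\nu_i\to\sigma_{ij}\in[0,\infty]$ and $z_i/\nu_i\to\zeta_i$ uniformly. We set $\zeta_i=0$ if $\nu_i=0$.
- The coupling terms in (3) converge weakly. For $\nu_i>0$, their quotients by $\nu_i$ converge weakly to limits $b_{ij}$.

Then $e^{-J\varphi}\xi_i\to\eta_i:=\rho e_1+\nu_i^*\zeta_i$ uniformly, and $\eta_i(0)\in\mathcal P(W)$. Apply Lemma 3(a) with $d_n=(z_j-z_i)/(2R)$ and use the Lipschitz bound. The limit of each coupling term is then $\eta_j-\eta_i$ times a coefficient in $[0,L]$. Periodic averaging of the remaining terms shows that $\eta$ solves a system of the form (4). Hence $\eta_i(t)\in\mathcal P(W)$ and $|\eta_i(t)|<R$ for $t>0$.

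For $\nu_i>0$, apply Lemma 3 again, now with
$$d_n=(z_j-z_i)/\bar\nu,\qquad g_n(s)=\gamma_{ij}(\bar\nu s)/\nu_i.\tag{7}$$
These $g_n$ are bounded by (6). There are two cases.

- If $\sigma_{ij}<\infty$, the Lipschitz bound gives $|b_{ij}|\le L|\sigma_{ij}\zeta_j-\zeta_i|$. Hence $b_{ij}=a_{ij}(t)(\sigma_{ij}\zeta_j-\zeta_i)$ with $0\le a_{ij}\le L$.
- If $\sigma_{ij}=\infty$, then $b_{ij}$ is a nonnegative multiple of $\zeta_j$ almost everywhere on $\{\zeta_j\ne0\}$.

We claim that
$$\dot\zeta_i=-\mu_i(t)\zeta_i-h_i(t)e_1+\sum_{j\ne i}b_{ij},\tag{8}$$
where
$$(\mu_i,h_i)=\begin{cases}\big(\mu(\eta_i),\ \rho\mu(\eta_i)/\nu_i^*\big),&\nu_i^*>0,\\ (0,\ \lambda H\zeta_i),&\nu_i^*=0.\end{cases}$$
The first case is periodic averaging of (3), since $\mu(\rho e_1)=0$.

In the second case put $\Delta=(F(q_i)-F(q^\circ))/\nu_i$. The bracket in (3), divided by $\nu_i$, equals $\dot\Delta/\omega$. Moreover, $\Delta=f(\rho\cos\varphi)v^T\zeta_i+o(1)$ uniformly. Integration by parts gives
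$$-\frac1\omega\int_0^tu\dot\Delta=-\int_0^tf(\rho\cos\varphi)vv^T\zeta_i+o(1).$$
The mean of $f(\rho\cos\varphi)vv^T$ is $\operatorname{diag}(\kappa'(\rho),\kappa(\rho)/\rho)=\operatorname{diag}(\lambda,0)$. This proves (8).

In both cases $\mu_i$ and $h_i$ are continuous. By Lemma 4(a) in the first case and by $\lambda>0$ in the second,
$$\zeta_i(t)\in\partial\mathcal C\setminus\{0\}\ \Longrightarrow\ h_i(t)H\zeta_i(t)>0.\tag{9}$$

*Step 3: strict positivity.* We show that $\zeta_i(t)\in\operatorname{int}\mathcal C$ for $t\in(0,T]$ whenever $\nu_i>0$. Put $i$ and $j$ in the same group if $0<\sigma_{ij}<\infty$. The groups are blocks of consecutive indices. Assume the claim for all groups preceding a group $\mathcal I$. For $i\in\mathcal I$, equation (8) reads
$$\dot\zeta_i=-(\mu_i+a_i)\zeta_i-h_ie_1+y_i,\qquad y_i=\sum_{j\in\mathcal I\setminus\{i\}}a_{ij}\sigma_{ij}\zeta_j+\sum_{j:\,\sigma_{ij}=\infty}b_{ij},\tag{10}$$
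where $a_i=\sum_{j:\sigma_{ij}<\infty}a_{ij}$. By the induction hypothesis, each term of the last sum in $y_i$ belongs to $\mathcal C$ almost everywhere.

First, $\zeta_i(t)\in\mathcal C$ for all $i\in\mathcal I$. If the $\nu_i^*$ of the group are positive, this follows from $\eta_i\in\mathcal P(W)$. Otherwise they all vanish, and (10) is linear with $-h_ie_1=-\operatorname{diag}(\lambda,0)\zeta_i$. The matrices $\operatorname{diag}(e^{-\lambda t},1)$, $t\ge0$, preserve $\mathcal C$, and $\zeta_i(0)\in\mathcal C$. So all successive approximations in the variation of constants formula lie in $\mathcal C$, and so does the solution. Consequently every summand of $y_i$ lies in $\mathcal C$.

Next, suppose $\zeta_i(t_0)\in\partial\mathcal C\setminus\{0\}$ with $t_0>0$. Let $s=\operatorname{sign}H\zeta_i(t_0)$ and $\ell=(\tan\alpha)V\zeta_i-sH\zeta_i$. Then $\ell\ge0$ and $\ell(t_0)=0$. By (9) and (10),
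$$\dot\ell\ge-(\mu_i+a_i)\ell+sh_i>0$$
almost everywhere near $t_0$. This is impossible.

It remains to exclude $\zeta_i(t_0)=0$ with $t_0>0$. Take the smallest such $i\in\mathcal I$. We have
$$V\dot\zeta_i=-(\mu_i+a_i)V\zeta_i+Vy_i,\qquad V\zeta_i(0)\ge0,\qquad Vy_i\ge0 .$$
Since $V>0$ on $\mathcal C\setminus\{0\}$, both $\zeta_i$ and every summand of $y_i$ vanish almost everywhere on $[0,t_0]$. Hence so does every $b_{ij}$.

As $\zeta_i(0)=0$, the maximum in (5) is not $|z_i(0)|$. Therefore $\nu_i=\psi_{ij}(\nu_j)\le\nu_j/2$ for some $j$. Then $j<i$, so $\zeta_j\ne0$ on $(0,T]$. For this $j$ we have $\bar\nu=\nu_j$ in (7), and $d_n\to\zeta_j$ on $[0,t_0]$. For $r=2^{-l}$ with $l\ge1$, repeated use of (G3) yields
$$2L=\frac{\hat\gamma_{ij}(\nu_j)}{\nu_i}\le\frac{K^l}{2r}\int_{-r}^r|g_n| .$$
By Lemma 3(b), $b_{ij}$ is not almost everywhere zero on $(0,t_0]$. This contradiction completes the induction.

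We have shown that $|\eta_i(t_*)|<R$ for all $i$, and $\zeta_i(t_*)\in\operatorname{int}\mathcal C$ whenever $\nu_i>0$. By uniform convergence, (b) holds at $t_n$ with $\varepsilon_0=1/n$ for large $n$. This contradicts the choice of the sequence. ∎

## 6 Synchronization of Lienard oscillators

In this section $\mathcal D\subset\mathbb R^2\setminus\{0\}$ is compact and convex, and $R>\max\{\rho,\max_{x\in\mathcal D}|x|\}$. Write
$$E_\theta(t)=\max_i|\xi_i(t)-c(\theta+\Omega t)| .$$

**Theorem 1.** *There are positive constants $\omega^*,\delta_0,C$, depending only on $f,m,\mathcal D,R,L,K$, such that the following hold for every $\omega\ge\omega^*$ and every connected interconnection in $\mathcal G(L,K,R)$.*

(a) *If $\xi(0)\in\mathcal D^m$, or if $E_\theta(0)\le\delta_0$ for some $\theta$, then $E_{\theta^*}(t)\to0$ for some $\theta^*$.*

(b) *If $E_\theta(0)\le\delta_0$, then $E_\theta(t)\le CE_\theta(0)$ for all $t\ge0$.*

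(c) *Suppose each node is joined to a common root by a path whose edges satisfy $\hat\gamma_{ij}(r)\ge ar^{k_{ij}}$ for small $r$, with $a>0$ and $k_{ij}\ge1$. Suppose the product of the $k_{ij}$ along each path is at most $k$. Then the convergence in (a) is exponential if $k=1$, and $E_{\theta^*}(t)=O(t^{-1/(k-1)})$ if $k>1$.*

**Proof.** Choose $\theta_0$ and $W_0<\pi$ such that all points of $e^{-J\theta_0}\mathcal D$ have polar angle in $(0,W_0)$. On this compact set $V\eta>0$ and $Ve^{JW_0}\eta<0$. For $\alpha$ close to $\pi/2$, the set therefore satisfies all constraints of $\mathcal P(W_0)$ strictly. By Lemma 1, $\mathcal D\subset\mathcal Q(\theta_0,W_0)$ for large $\omega$. We use Lemma 5 with $\tau=T$.

Fix a root and a path $(i,i_1,\dots,i_l)$ from each node $i$ to it. Let $\Psi$ be the minimum, over these paths, of $\psi_{ii_1}\circ\dots\circ\psi_{i_{l-1}i_l}$. The root itself contributes the identity. Then $\Psi$ is continuous and nondecreasing, and $0<\Psi(r)\le r$ on $(0,2R]$. Put
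$$S(W)=\frac{\varepsilon_0}{3R}\Psi(\rho W/4)\le W/12 .$$

Suppose all $\xi_i(0)\in\mathcal Q(\theta,W)$. Lemmas 2(a) and 5(a) give
$$E_\theta(t)\le2C_1W\qquad(0\le t\le T).\tag{11}$$
By Lemma 2(a), for one of the two signs the root has $|z^\pm(0)|\ge\rho W/4$. For that sign, (5) gives $\nu_i^\pm\ge\Psi(\rho W/4)$ for every $i$. By Lemma 5(b) and (2), the corresponding reference phase can be moved inward by $S(W)$ at time $T$. That is, for all $i$,
$$\xi_i(T)\in\mathcal Q\big(\theta'+\Omega T,\ W-S(W)\big),\tag{12}$$
where $\theta'=\theta-S(W)$ for the sign $+$ and $\theta'=\theta$ for the sign $-$.

Iterating (12) produces nested phase intervals. Their lengths $W^{(n)}$ satisfy
$$W^{(n+1)}=W^{(n)}-S(W^{(n)}).$$
Since $S$ is continuous and positive away from zero, $W^{(n)}\to0$. Let $\theta^*$ be the common point of the intervals. By (11),
$$E_{\theta^*}(t)\le(2C_1+R)W^{(n)}\qquad(nT\le t\le(n+1)T).$$
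This proves (a) for $\xi(0)\in\mathcal D^m$.

Now let $E_\theta(0)=\delta$ be small. Since $c(\theta)\in\mathcal Q(\theta,0)$, Lemma 2(b) puts every $\xi_i(0)$ in $\mathcal Q(\theta+C_2\delta,2C_2\delta)$. The same iteration proves (b) and the rest of (a).

Under the hypothesis of (c), use the given paths to define $\Psi$. Then $S(W)\ge a'W^k$ on $[0,W_0]$ for some $a'>0$. If $k=1$, the $W^{(n)}$ decay geometrically. If $k>1$, then $(W^{(n)})^{1-k}$ grows by at least $(k-1)a'$ at each step. This gives (c). ∎

Flat couplings do no harm if they are not needed for connectivity.

**Theorem 2.** *Suppose each $\gamma_{ij}$ is regular or flat, and the nonzero regular ones form a connected graph. Then the conclusions of Theorem 1 hold, with constants that may depend on the interconnection. In particular, they hold for smooth couplings whenever the edges with nonzero Taylor series at zero form a connected graph.*

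**Proof.** Let $\tilde\xi$ solve the array with the flat edges deleted, with $\tilde\xi(0)=\xi(0)$. Define $S$ for that array. From $\hat\gamma(2r)\le K\hat\gamma(r)$ we get $\hat\gamma(r)\ge ar^{\log_2K}$ for small $r$ on each regular edge. So $S(W)$ is bounded below by a positive multiple of a power of $W$.

Let all $\xi_i(0)\in\mathcal Q(\theta,W)$ with $W$ small. By (11), $\tilde\xi$ solves the full array on $[0,T]$ up to a defect bounded by a multiple of $\max_{\rm flat}\hat\gamma_{ij}(4C_1W)$. The term $\omega J$ is skew-symmetric, so Gronwall's inequality gives
$$|\xi_i-\tilde\xi_i|\le e(W):=C'\max_{\rm flat}\hat\gamma_{ij}(4C_1W)\quad\text{on }[0,T],$$
with $C'$ independent of $\omega$. There is thus $W_2>0$, independent of large $\omega$, such that $4C_2e(W)\le S(W)$ for $W\le W_2$.

Decrease $W_2$ if necessary, and apply (12) to $\tilde\xi$ and then Lemma 2(b). All $\xi_i(T)$ lie in a set $\mathcal Q(\theta''+\Omega T,W'')$ with
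$$W''\le W-S(W)/2,\qquad|\theta''-\theta|\le2S(W)\le4(W-W'').$$
Under iteration the widths tend to zero, and the total change of phase is at most four times the initial width. This gives the local statements and the rates as before. For large $\omega$, Theorem A and Lemmas 1 and 2(b) bring every solution from $\mathcal D^m$ into a set $\mathcal Q(\theta,W)^m$ with $W\le W_2$. ∎

Lemma 5 does not use connectivity, which allows the graph to switch.

**Theorem 3.** *Let the interconnection switch within a finite subset of $\mathcal G(L,K,R)$, remaining constant on successive intervals of length at least $\tau_D>0$. Suppose that, for some $T_c>0$, the union of the graphs over every time interval of length $T_c$ is connected. Then Theorem 1(a),(b) hold, with constants depending only on $f,m,\mathcal D,R,L,K,\tau_D$.*

**Proof.** Let $\tau=\min\{\tau_D,T/2\}$. Cut the time axis at $0=t_0<t_1<\cdots$ into windows that have lengths in $[\tau,T]$ and contain no switch in their interiors. Start with all $\xi_i(0)\in\mathcal Q(\theta,W)$, and keep both reference solutions fixed. By Lemma 5(b), its hypotheses hold again at every $t_n$. Moreover, with the $\psi_{ij}$ of the window starting at $t_n$,
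$$|z_i^\pm(t_{n+1})|\ge\varepsilon_0\max\Big\{|z_i^\pm(t_n)|,\ \max_j\psi_{ij}(|z_j^\pm(t_n)|)\Big\}.$$

Let $\chi$ be $\varepsilon_0$ times the minimum of all nonzero $\psi_{ij}$ in the finite family, and let $\chi^n$ be its $n$th iterate. Define
$$\mathcal I_n^\pm=\{i:|z_i^\pm(t_n)|\ge\chi^n(\rho W/4)\}.$$
These sets grow with $n$, and together they contain every node by Lemma 2(a). If $j\in\mathcal I_n^\pm$ and the edge $(i,j)$ is active in that window, then $i\in\mathcal I_{n+1}^\pm$.

Over any $N=\lceil T_c/\tau\rceil$ consecutive windows the union graph has a root. A set containing that root is either full or gains a node during those windows. After $mN$ windows, one of the two sets is therefore full. One more window gives the analogue of (12), with $S(W)=\varepsilon_0\chi^{mN}(\rho W/4)/(3R)$. Estimate (11) holds throughout. The iteration in the proof of Theorem 1 finishes the argument. ∎

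## 7 Failure of synchronization

We now show that the hypotheses of Theorem A do not imply exact synchronization. The construction uses the classical phase-response solvability condition [12].

**Theorem 4.** *Let $f$ be smooth and satisfy (L1) and (L2), for instance $f(q)=q^2-1$. Let $m=3$. There are a connected interconnection of smooth functions, all regular except for one flat function, and frequencies $\omega_n\to\infty$ with the following property. At $\omega_n$, array (1) has a periodic solution with $\xi_1(t)\ne\xi_3(t)$ for all $t$, and the initial states $\xi_i(0)$ of these solutions tend to $\rho e_1$.*

**Proof.** Let $\gamma_{21}(s)=s$. Let $\gamma_{23}$ be smooth, satisfy (G1) and (G2), and equal $s+s^2$ for $|s|\le\frac12$. The function $\gamma_{32}=g$ is to be constructed, and all other couplings are zero. Use $\varphi=\Omega t$ as time, and put $\varepsilon=1/\Omega$ and $x_i=e^{-J\varphi}\xi_i$. Then
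$$x_i'=\varepsilon\Big[(\omega-\Omega)Jx_i-f(v^Tx_i)uu^Tx_i+\sum_{j\ne i}u\gamma_{ij}(u^T(x_j-x_i))\Big].$$

*Step 1: a periodic solution for $g=0$.* Fix a small $a>0$ and let $\omega\to\infty$. Constants may depend on $a$. Take $\xi_1=c(\varphi+a)$ and $\xi_3=c(\varphi-a)$. Then $x_1$ and $x_3$ are $\pi$-periodic, and they lie within $O(\varepsilon)$ of
$$\eta_1=\rho[\cos a\ \ -\!\sin a]^T,\qquad\eta_3=\rho[\cos a\ \ \sin a]^T .$$

The quadratic part of $\gamma_{23}$ averages to zero. Near $\rho e_1$, the average field of oscillator 2 is thus $-\mu(\eta)\eta+\rho(\cos a)e_1-\eta$. It has a zero $\eta_2=re_1$, where $\kappa(r)+r=\rho\cos a$ and $r<\rho$ is close to $\rho$. The Jacobian there is close to $-\operatorname{diag}(1+\lambda,1)$.

Up to an error $O(\varepsilon^2)$ in $C^1$, the period map is the identity plus $2\pi\varepsilon$ times the average field. Hence there is a $2\pi$-periodic solution $x_2=\eta_2+O(\varepsilon)$ with no multiplier equal to one.

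Put $d=\eta_3-\eta_2$, $U=u^Td$, $N=v^Td$, and $w=p_2-p_3$. Then $w=-U+O(\varepsilon)$ in $C^1$, and $w''$ is bounded. So $w$ has exactly two zeros per period, both simple. Also
$$x_2'=\varepsilon(X+uU^2)+O(\varepsilon^2),$$
where $X$ is $\pi$-periodic with mean zero. The $\pi$-periodic part of $w$ is therefore
$$\begin{aligned}w_e(\varphi)&=\tfrac12u^T\big(x_2(\varphi)-x_2(\varphi+\pi)\big)\\&=-\frac\varepsilon2\int_0^\pi\cos s\,(U\cos s-N\sin s)^2ds+O(\varepsilon^2)=\tfrac23\varepsilon UN+O(\varepsilon^2).\end{aligned}$$
The expression for $x_2'$ shows that this estimate holds in $C^1$.

The function $w-w_e$ changes sign under a shift by $\pi$. Let $\varphi_0$ be its zero with positive slope $A$, so that $A\to|d|$ and $U(\varphi_0)=O(\varepsilon)$. Since $(UN)'=U^2-N^2$,
$$w_e(\varphi_0)=O(\varepsilon^2),\qquad w_e'(\varphi_0)=-B+O(\varepsilon^2),\qquad B=\tfrac23\varepsilon|d|^2 .$$
The zeros of $w$ are thus $\varphi_0+O(\varepsilon^2)$ and $\varphi_0+\pi+O(\varepsilon^2)$. At these zeros, respectively,
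$$|w'|=A-B+O(\varepsilon^2)\quad\text{and}\quad|w'|=A+B+O(\varepsilon^2).\tag{13}$$

*Step 2: the phase response.* The variational equation of the uncoupled oscillator along $x_3$ has $\pi$-periodic coefficients. Its transition matrix over $[0,\pi]$ is
$$I-\pi\varepsilon\big(\lambda\eta_3\eta_3^T/\rho^2+O(\varepsilon)\big).$$
One eigenvalue is exactly one, because $e^{-J\varphi}c'(\varphi-a)$ is a $\pi$-periodic solution. The other lies in $(0,1)$. The adjoint equation therefore has a $\pi$-periodic solution $y=J\eta_3+O(\varepsilon)$ with $y'=O(\varepsilon)$.

Let $Z=y^Tu$. Then $Z(\varphi+\pi)=-Z(\varphi)$, $Z'$ is bounded, and $|Z(\varphi_0)|\to\eta_3^Td/|d|>0$. For $s$ near zero define the continuous function
$$\Lambda(s)=\sum_{\varphi\in[0,2\pi):\,w(\varphi)=s}\frac{Z(\varphi)}{|w'(\varphi)|}.$$
By (13), for large $\omega$,
$$\Lambda(0)=Z(\varphi_0)\Big(\frac1{A-B}-\frac1{A+B}\Big)+O(\varepsilon^2)=\tfrac43\varepsilon Z(\varphi_0)(1+o(1))\ne0.\tag{14}$$

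*Step 3: persistence.* Fix such an $\omega$, and an interval $[-s_*,s_*]$ containing the range of $w$ in its interior. Keep $\xi_1=c(\varphi+a)$, and let $\Pi_g$ be the time-$2\pi$ map of $(x_2,x_3)$. Let $P_0$ be the fixed point of $\Pi_0$ found above. Near $(P_0,0)$, the map $(P,g)\mapsto\Pi_g(P)$ is $C^1$ on $\mathbb R^4\times C^1[-s_*,s_*]$.

The matrix $D\Pi_0(P_0)-I$ is block triangular of rank three, with left null vector $Y=(0,y(0))$. By the implicit function theorem we can solve
$$\Pi_g(P)-P=\mathcal B(g)Y,\qquad P-P_0\perp\ker(D\Pi_0(P_0)-I),$$
for $P$ and a scalar $\mathcal B(g)$, both $C^1$ in $g$ on an open ball about zero. We have $\mathcal B(0)=0$. Differentiating and multiplying by $Y^T$ gives, for $g$ supported close to zero,
$$|Y|^2D\mathcal B(0)g=\varepsilon\int_0^{2\pi}Z\,g(w)\,d\varphi=\varepsilon\int g(s)\Lambda(s)\,ds.\tag{15}$$
Every zero of $\mathcal B$ gives a periodic solution. We shrink the ball so that these solutions satisfy $\xi_1\ne\xi_3$ at all times and have initial states within $a$ of the unperturbed ones.

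*Step 4: one function for infinitely many frequencies.* We choose data recursively. At stage $n$, take $0<s_n\le1/n$ such that $[-s_n,s_n]$ misses the supports of all earlier bumps and is smaller than the earlier intervals. Take $a_n\le1/n$ small and $\omega_n>n$ large, so that Step 3 applies with $s_*=s_n$. Call the resulting functional $\mathcal B_n$.

By (14) and (15), there are smooth bumps $g_n^+\ge0$ and $g_n^-\le0$, compactly supported in $(0,s_n)$ and $(-s_n,0)$ respectively, on which $\mathcal B_n$ has opposite signs. By scaling them down we can also require
$$\|g_n^\pm\|_{C^n}\le2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}.$$
Choose $\delta_n>0$ such that adding any function of $C^1[-s_n,s_n]$ norm at most $\delta_n$ keeps $g_n^\pm$ in the ball and preserves these signs.

Next choose a smooth, odd, strictly increasing $g_0$ with $\|g_0\|_{C^1[-s_n,s_n]}\le\delta_n/2$ for all $n$. To obtain it, integrate a series of sufficiently small nonnegative even bumps, compactly supported away from zero, whose positivity sets cover $\mathbb R\setminus\{0\}$. Each such support meets only finitely many of the intervals.

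For $(\beta_n)\in[0,1]^{\mathbb N}$ put
$$g=g_0+\sum_n\big(\beta_ng_n^++(1-\beta_n)g_n^-\big).$$
This function is smooth and satisfies (G1) and (G2). On $[-s_n,s_n]$ the earlier bumps vanish, and $g_0$ together with the later bumps has $C^1$ norm at most $\delta_n$. So $\mathcal B_n(g)$ is continuous in $(\beta_l)_{l\ge n}$, does not depend on the earlier parameters, and has opposite signs at $\beta_n=0$ and $\beta_n=1$.

Given $l$, set the parameters beyond $l$ to zero. By the intermediate value theorem, choose $\beta_l,\dots,\beta_1$ in turn so that $\mathcal B_l(g)=\dots=\mathcal B_1(g)=0$. A cluster point in $[0,1]^{\mathbb N}$, as $l\to\infty$, makes every $\mathcal B_n(g)$ vanish.

This gives the periodic solutions, and their initial states tend to $\rho e_1$ because $a_n\to0$. The graph is connected with root 1. By Theorem 1, $g$ cannot be regular. Being smooth, it is flat. ∎

## 8 Conclusion

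For regular couplings over a connected graph, the practical synchronization of [1] is exact at all sufficiently high frequencies. The threshold is uniform over each class $\mathcal G(L,K,R)$ once the number of oscillators and the initial set are fixed. For smooth couplings it suffices, with a network-dependent threshold, that the edges with nonzero Taylor series form a connected graph. A single flat edge that is needed for connectivity can prevent exact synchronization.

We have not decided the case in which connectivity relies on monotone flat couplings such as $\operatorname{sign}(s)e^{-1/s^2}$. Our threshold is not explicit, and we do not claim that the rate in Theorem 1(c) is optimal.
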